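# When Smaller Steps Diverge: Sharp Safeguards for Adaptive Step Sizes in Variance Reduced Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unified convex analysis of Khaled, Sebbouh, Loizou, Gower and Richtárik requires decreasing step sizes below a cap of order $1/L$. We ask which cap is needed when each step size may depend arbitrarily on the past. For sums of $n$ convex $L$-smooth functions, the largest safe cap is $\Theta(n^{-1/4}/L)$ for *L-SVRG* and $\Theta((n\log n)^{-1/4}/L)$ for *SAGA*. Below it, every rule with non-summable steps converges, for every convex regularizer. Above it, a rule that merely slows down at chosen moments sends the iterates to infinity almost surely. Likewise, *SAGA* can diverge with a constant step size that is safe for every fixed minibatch size, if some of its steps use the full batch. A cap of order $1/L$ becomes safe again if the memory is updated with probability proportional to the step size.

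## 1 Introduction and Background

We study the problem
$$\min_{x\in\mathbb R^d}\ F(x)=f(x)+R(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\tag{1}$$
with convex $L$-smooth $f_i$ and convex $R$, and the iteration
$$x_{k+1}=\mathrm{prox}_{\gamma_kR}(x_k-\gamma_kg_k).\tag{2}$$
When $\gamma_k$ is chosen adaptively, the usual safeguard is a cap $\gamma_k\le\gamma$. For proximal gradient descent the cap $1/L$ suffices, whatever rule produces the steps. We ask whether the same is true when $g_k$ has memory.

**Variance reduced methods.** *SAGA* [3] and *L-SVRG* [4, 5] draw $i_k$ uniformly from $[n]$ and use
$$g_k=\nabla f_{i_k}(x_k)-\nabla f_{i_k}(\phi^k_{i_k})+\frac1n\sum_{i=1}^n\nabla f_i(\phi_i^k),\qquad\phi_i^0=x_0.\tag{3}$$
*SAGA* then overwrites $\phi_{i_k}$ with $x_k$. *L-SVRG* overwrites all the $\phi_i$ with $x_k$ with probability $1/n$, independently of $i_k$.

**Monotone step sizes.** Building on [2], Khaled et al. [1] analyze these methods and many others by one theorem. It assumes that $(\gamma_k)$ decreases, and its Lyapunov function weights the memory by $\gamma_k^2$. The adaptive loopless methods of [6, 7] also have non-increasing steps. Particular non-monotone rules have been analyzed, including Barzilai–Borwein steps [9] and steps that reset at each snapshot [8, 10]. We know of no earlier result that determines a cap valid for all rules.

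**Step sizes that depend on the current sample.** A line search [8] or a Polyak step size [7] can prevent SVRG from converging. Those rules look at $i_k$, so the update can be biased. Our rules fix $\gamma_k$ before $i_k$ is drawn, and every update is unbiased.

**Varying minibatch sizes.** The analysis in [1] optimizes over a fixed minibatch size. Liu and Hsieh [11] analyze *SAGA* with randomly drawn minibatch sizes and propose mixing single-sample and full-batch steps. We consider making this choice from the trajectory.

## 2 Contributions

**Divergence under a cap.** We construct a strongly convex problem and a rule with steps at most $1000/(L\tau^{1/4})$ for which $\|x_k\|\to\infty$ almost surely. Here
$$\tau=n\ \text{ for L-SVRG},\qquad\tau=n\log n\ \text{ for SAGA}$$
is the time needed to overwrite the whole memory. In particular, no cap $c/L$ with an absolute constant $c$ is safe.

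**A matching convergence theorem.** A cap $c/(L\tau^{1/4})$ is safe for all rules and all problems (1). The exponent $1/4$ and the logarithm separating the two methods are therefore exact.

**Exact gradients can hurt.** With a constant step size, adaptively switching between minibatch sizes $1$ and $n$ can make *SAGA* diverge.

**Restoring large steps.** For the variance reduced methods of [1], including *SEGA* and *DIANA* with exact local gradients, we give two safeguards under which the usual cap suffices up to a constant.

## 3 Sharp Analysis of Capped Step Sizes

**Notation.** Let $x_*$ minimize $F$. Put $r=\|x_0-x_*\|$, $\delta_k=F(x_k)-F(x_*)$ and $\xi_k=g_k-\nabla f(x_k)$, and let $D_f$ be the Bregman divergence of $f$. We write $\mathcal F_k$ for the history before the draws of iteration $k$, and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. The symbol $\lesssim$ hides absolute constants.

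**Assumption 3.1.** We have $n\ge2$, each $f_i$ is convex and $L$-smooth, $R$ is proper, closed and convex, $F$ has a minimizer, and $x_0\in\operatorname{dom}R$.

**Definition 3.2.** A *rule with cap $\gamma$* is a sequence of $\mathcal F_k$-measurable step sizes $\gamma_k\in[0,\gamma]$. If $\gamma_k=0$, then $x_{k+1}=x_k$ and the memory is updated as usual. The method *converges with constant $\Psi$* if
$$\mathbb E\sum_{k\ge0}\gamma_k\delta_{k+1}\le\Psi$$
and, almost surely, $(x_k)$ is bounded and tends to a minimizer whenever $\sum_k\gamma_k=\infty$.

By Jensen's inequality this gives $\mathbb E[\Gamma_t(F(\bar x_t)-F(x_*))]\le\Psi$, where $\Gamma_t=\sum_{k<t}\gamma_k$ and $\bar x_t=\Gamma_t^{-1}\sum_{k<t}\gamma_kx_{k+1}$.

Our two main theorems hold for both *SAGA* and *L-SVRG*.

**Theorem 3.3.** There are absolute constants $c_1,c_2>0$ such that, under Assumption 3.1 and for every rule with cap $c_1/(L\tau^{1/4})$, the method converges with constant $c_2(r^2+\sqrt\tau\,\delta_0/L)$.

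**Theorem 3.4.** There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $\gamma\ge1000/(L\tau^{1/4})$. There are a problem satisfying Assumption 3.1 and a rule with $\gamma_k\in\{0,\gamma\}$ such that
$$\|x_k\|\to\infty\quad\text{and}\quad F(x_k)\to\infty\qquad\text{almost surely.}$$
In this problem $R=0$, $d\le n$, $f$ is strongly convex, and all $f_i$ are minimized at $0$. The same conclusion holds for a rule with $0<\gamma_k\le\gamma$.

On this problem, plain SGD with steps at most $2/L$ never increases its distance to the minimizer. The divergence is caused by the memory.

The proofs are in Appendices A and B. Informally, the fourth root arises as follows, with $L=1$. A memory recorded at loss $\delta$ injects noise of variance $\delta$. Over $\tau$ steps this noise can move the iterate a squared distance $\gamma^2\tau\delta$ along flat directions. One outdated entry can then cause a jump of $\gamma$ times that distance in a steep direction, raising the loss to $\gamma^4\tau\delta$. With constant steps this spike is too brief to affect the memory much. A rule that slows down at the spike records it, and the cycle repeats with $\delta$ multiplied by $\gamma^4\tau$.

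## 4 The Main Corollaries

Call a cap *safe* if the iterates are almost surely bounded for every problem satisfying Assumption 3.1 and every strictly positive rule with that cap. The two theorems determine the safe caps up to a constant.

**Corollary 4.1.** For $n\ge n_0$, the supremum of the safe caps is
$$\Theta\Big(\frac1{Ln^{1/4}}\Big)\ \text{ for L-SVRG},\qquad\Theta\Big(\frac1{L(n\log n)^{1/4}}\Big)\ \text{ for SAGA}.$$

Next consider minibatch *SAGA* [1, Algorithm 1]. A step with minibatch size $n$ uses $g_k=\nabla f(x_k)$ and overwrites every $\phi_i$ with $x_k$. By [1], any constant step size $\gamma<1/(8L)$ gives convergence for every fixed minibatch size.

**Corollary 4.2.** Let $n\ge n_0$ and $\gamma\ge1000/(Ln^{1/4})$. There are a problem with the properties listed in Theorem 3.4 and $\mathcal F_k$-measurable minibatch sizes $b_k\in\{1,n\}$ such that *SAGA* with the constant step size $\gamma$ satisfies $\|x_k\|\to\infty$ almost surely.

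These are worst-case statements. We have not optimized the constants, and our $n_0$ is very large. The divergent rules are built for the purpose and use feedback. We do not determine the threshold for schedules fixed in advance.

## 5 Unified Safeguards for Variance Reduced Methods

We use the variance reduced case of the assumption in [1, 2].

**Assumption 5.1.** There are constants $A,B,C\ge0$ and $\rho\in(0,1]$, and a function $\sigma_k^2\ge0$ of the current memory, such that $\mathbb E_kg_k=\nabla f(x_k)$ and
$$\mathbb E_k\|g_k-\nabla f(x_*)\|^2\le2AD_f(x_k,x_*)+B\sigma_k^2,$$
$$\mathbb E_k\sigma_{k+1}^2\le(1-\rho)\sigma_k^2+2CD_f(x_k,x_*).$$

**Proposition 5.2.** Let Assumptions 3.1 and 5.1 hold and put $M=B/\rho$. Take any rule with cap $\gamma\le\min\{\frac1{4A},\frac1{4MC},\frac1L\}$, and impose one of the following safeguards.

1. The memory update of iteration $k$ is performed with probability $\gamma_k/\gamma$, using an independent coin, and is skipped otherwise.
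2. The steps satisfy $\gamma_k\ge4MC\gamma^2$.

Then the method converges with constant $\frac32r^2+2M\gamma^2\sigma_0^2$.

For *SAGA* and *L-SVRG* the cap is $1/(8L)$, and the floor in the second safeguard is $8L\gamma^2$. The proof is a short variation of the Lyapunov argument in [1]. Tying a memory rate to the step size also appears in STORM [16].

# Appendices

**Outline.** Appendix A proves Theorem 3.3. Appendix B proves Theorem 3.4 and Corollary 4.2. Appendix C proves Proposition 5.2. Appendix D contains three auxiliary lemmas.

Throughout, $G_i=\nabla f_i-\nabla f_i(x_*)$ and
$$U_k=\frac1n\sum_i\|G_i(x_k)\|^2,\qquad W_k=\frac1n\sum_i\|G_i(\phi_i^k)\|^2,\qquad\Delta_k=\max_i\|x_k-\phi_i^k\|.$$
Both methods satisfy the standard estimates
$$\mathbb E_k\|\xi_k\|^2\le\mathbb E_k\|g_k-\nabla f(x_*)\|^2\le2(U_k+W_k),\qquad\|\xi_k\|\le2L\Delta_k,\tag{4}$$
$$\mathbb E_kW_{k+1}=(1-\tfrac1n)W_k+\tfrac1nU_k,\qquad U_k\le2LD_f(x_k,x_*)\le2L\delta_k.\tag{5}$$
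Thus Assumption 5.1 holds with $\sigma_k^2=W_k$, $A=2L$, $B=2$, $\rho=1/n$ and $C=L/n$.

## A Proof of Theorem 3.3

A rule can pause at any iterate and record it in the memory. We therefore have to control the worst iterate over long time intervals.

### A.1 Setup

Normalize $L=1$ and $F(x_*)=0$. Put
$$q=\lceil\tau^{1/8}\rceil\ge2,\qquad\lambda=q^6,\qquad\gamma=\varepsilon q^{-2},$$
where $\varepsilon\le1/3$ is a small absolute constant. Hidden constants do not depend on $\varepsilon$. With $c_1=\varepsilon/4$, the rule has cap $\gamma$.

By Lemma D.1, it suffices to show that $\mathbb E\sum_{k<t}\gamma_k^2\|\xi_k\|^2\lesssim r^2+q^4\delta_0$ for each $t$. Fix $t$ and redefine $\gamma_k=\gamma$ for $k\ge t$.

**Cells and phases.** The *length* of an interval $[j,k]$ is $\Gamma(j,k)=\sum_{j\le i<k}\gamma_i$. Cut time into consecutive *cells*, each ending as soon as its length reaches $1$. Cell lengths lie in $[1,2]$.

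Group the cells into *phases* $[T_I,T_{I+1}]$ of $\lambda$ cells each. A phase has at least $\lambda/\gamma\ge3\tau\ge n$ iterations. Let $\mathcal S_I$ be the event that some memory entry is not overwritten in phase $I$. For both methods, using a union bound for *SAGA*,
$$\mathbb P(\mathcal S_I\mid\mathcal F_{T_I})\le1/4.\tag{6}$$

Write $[\![X]\!]=\sum_{I<t}\mathbb EX_I$. The stopping time $T_t\ge t$ is bounded, and so are the iterates up to that time. All sums below are therefore finite.

**Comparison with exact steps.** As in [12], we use Moreau envelopes:
$$a_s(x)^2=\min_y\Big\{F(y)+\frac{\|x-y\|^2}{2s}\Big\},\qquad a_s\ge0.$$
For $k\ge j$, let $z_{j,k}$ be obtained from $x_j$ by exact proximal gradient steps of sizes $\gamma_j,\dots,\gamma_{k-1}$. Put $e_{j,k}=\|x_k-z_{j,k}\|$.

Both $\mathrm{prox}_{\gamma_kR}$ and $\mathrm{Id}-\gamma_k\nabla f$ are nonexpansive. Hence
$$e_{j,k+1}\le\|u_k-\gamma_k\xi_k\|\quad\text{for an }\mathcal F_k\text{-measurable }u_k\text{ with }\|u_k\|\le e_{j,k}.\tag{7}$$
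Lemma D.2(i) and (ii) give
$$a_s(x_k)\le a_{s+\Gamma(j,k)}(x_j)+e_{j,k}/\sqrt{2s}.\tag{8}$$

With maxima over $k\in[T_I,T_{I+1}]$, define
$$A_I=\max a_1(x_k)^2,\qquad H_I=A_I+\max W_k,\qquad D_I=\max\Delta_k^2,$$
$$J_I=\max e_{T_I,k}^2,\qquad P_I=\lambda\,a_\lambda(x_{T_I})^2,\qquad Y_I=\max_{1\le l\le6}\ \max_{S,k}\ q^{1-l}e_{S,k}^2.$$
In $Y_I$, the time $S$ ranges over the cell starts of the phase. The time $k$ ranges over the first $2q^l$ cells from $S$, truncated at $T_{I+1}$.

### A.2 Bounding the noise

In phase $I$, (4) and Lemma D.2(iv) give $\mathbb E_k\|\xi_k\|^2\le8H_I$. Therefore
$$N:=\mathbb E\sum_{k<T_t}\gamma_k^2\|\xi_k\|^2\lesssim\gamma\lambda[\![H]\!]=\varepsilon q^4[\![H]\!].\tag{9}$$

By (7), Lemma D.3 applies to the processes $e_{S,\cdot}$, with jump bound $2\gamma\Delta_k$. Applying it to the single process $e_{T_I,\cdot}$, with parameter $1$, gives
$$[\![J]\!]\lesssim\varepsilon q^4[\![H]\!]+\gamma^2[\![D]\!].\tag{10}$$

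The definition of $Y_I$ involves $6q^6\le q^9$ rescaled processes. Each has total conditional variance $\lesssim q^{1-l}\gamma q^lH_I=\gamma qH_I$. Lemma D.3 with parameter $q$ gives
$$[\![Y]\!]\lesssim\varepsilon[\![H]\!]+\gamma^2[\![D]\!].\tag{11}$$

### A.3 Bounding the distance to the memory

Let $j$ minimize $\delta_j$ over $T_I<j\le T_{I+1}$. Then $\lambda\delta_j\le\sum_{T_I\le k<T_{I+1}}\gamma_k\delta_{k+1}$.

The function $a_\lambda$ is $(2\lambda)^{-1/2}$-Lipschitz and does not increase along $z_{T_I,\cdot}$. Thus
$$a_\lambda(x_{T_{I+1}})\le a_\lambda(x_j)+2\sqrt{J_I/(2\lambda)},$$
and so $P_{I+1}\le2\lambda\delta_j+4J_I$. Also $P_0\le r^2/2$. Lemma D.1, applied to the rule stopped at $T_t$, now gives
$$[\![P]\!]\lesssim r^2+N+[\![J]\!].$$

Let $\mathrm{rad}_I=\max_k\|x_k-x_{T_I}\|$ over phase $I$. Lemma D.2(iii) with $s=2\lambda$ gives $\mathrm{rad}_I^2\lesssim P_I+J_I$. Every memory entry either predates the phase or is one of its iterates. Hence
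$$\sqrt{D_I}\le\Delta_{T_I}+2\,\mathrm{rad}_I,\qquad\Delta_{T_{I+1}}\le\Delta_{T_I}\mathbf 1_{\mathcal S_I}+2\,\mathrm{rad}_I.$$
By (6), $\mathbb E\Delta_{T_{I+1}}^2\le\frac12\mathbb E\Delta_{T_I}^2+8\,\mathbb E\,\mathrm{rad}_I^2$. Since $\Delta_0=0$, summing gives $[\![D]\!]\lesssim[\![P+J]\!]$.

Insert (9) and (10). For small $\varepsilon$ the term $\gamma^2[\![D]\!]$ can be absorbed, and we obtain
$$[\![P+D]\!]\lesssim r^2+\varepsilon q^4[\![H]\!].\tag{12}$$

### A.4 Bounding the worst iterate

We compare $x_k$ with earlier iterates on several scales, in the spirit of the last-iterate analysis in [13].

Number the cells of the phase $0,\dots,\lambda-1$, and let $k$ lie in cell $c$. Put $j_0=k$. For $1\le l\le6$, let $j_l$ be the start of cell $\max\{c-q^l,0\}$, so that $j_6=T_I$. With $s_l=1+\Gamma(j_l,k)$, inequality (8) gives
$$a_{s_{l-1}}(x_{j_{l-1}})\le a_{s_l}(x_{j_l})+e_{j_l,j_{l-1}}/\sqrt{2s_{l-1}}.$$
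The last term vanishes if $j_l=j_{l-1}$. Otherwise $s_{l-1}\ge q^{l-1}$, and $[j_l,j_{l-1}]$ is covered by $2q^l$ cells, so the term is at most $\sqrt{Y_I}$. Adding the six inequalities yields
$$\sqrt{A_I}\le a_1(x_{T_I})+6\sqrt{Y_I},\qquad a_1(x_{T_{I+1}})\le a_\lambda(x_{T_I})+6\sqrt{Y_I}.$$
Consequently,
$$[\![A]\!]\lesssim\delta_0+[\![P]\!]/\lambda+[\![Y]\!].\tag{13}$$

### A.5 Bounding the memory

We claim that
$$[\![H]\!]\lesssim[\![A+Y]\!]+q^{-2}\sqrt{[\![D]\!]\,[\![H]\!]}.\tag{14}$$

For *L-SVRG*, $W_k$ is the value of $U$ at the snapshot. Hence
$$\max W_k\le W_{T_I}+4A_I,\qquad W_{T_{I+1}}\le W_{T_I}\mathbf 1_{\mathcal S_I}+4A_I.$$
The claim follows from (6) and $W_0\le4A_0$.

For *SAGA*, $W_{k+1}=W_k+\chi_{i_k}$, where $\chi_i=(\|G_i(x_k)\|^2-\|G_i(\phi_i^k)\|^2)/n$. Factoring the difference of squares gives
$$\sum_i\chi_i^2\le2\Delta_k^2(U_k+W_k)/n.$$
Thus $W_{k+1}=(1-\frac1n)W_k+\frac1nU_k+\eta_k$, with
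$$\mathbb E_k\eta_k=0,\qquad\mathbb E_k\eta_k^2\lesssim\frac{\Delta_k^2(U_k+W_k)}{n^2},\qquad\eta_k^2\lesssim\frac{\Delta_k^2(U_k+W_k)}n.$$

For each cell start $S$ of the phase, put $Z^S_S=0$ and $Z^S_{k+1}=(1-\frac1n)Z^S_k+\eta_k$, up to time $\bar S=\min\{S+n,T_{I+1}\}$. Let $Z_I$ be the largest of all the $|Z_k^S|$. For $S\le k\le\bar S$,
$$W_k\le(1-\tfrac1n)^{k-S}W_S+4A_I+Z_I.\tag{15}$$
Lemma D.3 with $p=1$ gives $\mathbb EZ_I\lesssim\mathbb E\sqrt{qD_IH_I/n}$. Since $q^5\lesssim n$, the Cauchy–Schwarz inequality yields
$$[\![Z]\!]\lesssim q^{-2}\sqrt{[\![D]\!]\,[\![H]\!]}.$$

A cell may contain arbitrarily many iterations, so we also need a bound within cells. By Lemma D.2(iii), every iterate of a cell lies within $4\sqrt{A_I}+\sqrt{Y_I}$ of its first iterate. For $j\le k$ in the same cell it follows that
$$W_k-W_j\le\frac1n\sum_i\max_{l\text{ in the cell}}\|G_i(x_l)\|^2\lesssim A_I+Y_I.\tag{16}$$

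Split the phase into consecutive stretches $[S,S']$, where $S'$ is the first cell boundary at or after $\bar S$. By (15) and (16), there is $X_I\lesssim A_I+Y_I+Z_I$ such that $W_k\le W_S+X_I$ on each stretch. Moreover, $W_{S'}\le\frac12W_S+X_I$ whenever $S+n\le T_{I+1}$. This condition holds for the first stretch and can fail only for the last. Therefore
$$\max W_k\le W_{T_I}+3X_I,\qquad W_{T_{I+1}}\le\tfrac12W_{T_I}+3X_I.$$
Summing over the phases proves (14).

### A.6 Conclusion

Apply Young's inequality to the last term of (14), and then use (13), (11) and (12):
$$[\![H]\!]\lesssim\delta_0+q^{-4}[\![P+D]\!]+\varepsilon[\![H]\!]\lesssim\delta_0+q^{-4}r^2+\varepsilon[\![H]\!].$$
For small $\varepsilon$ this gives $[\![H]\!]\lesssim\delta_0+q^{-4}r^2$. By (9), $N\lesssim r^2+q^4\delta_0$. ∎

## B Proofs of Theorem 3.4 and Corollary 4.2

To *run* means to use $\gamma_k=\gamma$, and to *pause* means to use $\gamma_k=0$. To *synchronize* means to pause until every memory entry has been overwritten. A running step that follows a synchronization is an exact gradient step.

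We treat three cases together. The third is used for Corollary 4.2.

| Case | Method | $\tau$ | $\ell$ | $h$ | Meaning of *hold* |
|---|---|---|---|---|---|
| I | *L-SVRG* | $n$ | $1$ | $\lfloor n/100\rfloor$ | synchronize |
| II | *SAGA* | $n\log n$ | $\lfloor(\log n)/100\rfloor$ | $n$ | pause for $n$ iterations |
| III | *SAGA* | $n$ | $1$ | $n$ | synchronize |

Let $T=\ell h$, so that $T\ge\tau/200$ for large $n$. We take $L=1$ and $\gamma=1000\tau^{-1/4}$. The general case follows by multiplying all components by $1000\tau^{-1/4}/\gamma\le L$. Limits below are as $n\to\infty$.

### B.1 The problem

Choose an integer $m$ so that $\beta=1-2m/n$ is within $2/n$ of $1/(10\gamma T)$. Then $\gamma\beta T\to1/10$, $\beta=O(n^{-3/4})$, and $\beta n\ge n^{1/5}$ for large $n$.

Write $x=(s,u)\in\mathbb R\times\mathbb R^m$ and $\nu=\|u\|$. We use $2m$ quadratic components
$$f_{j,\pm}(x)=\tfrac14(s\pm u^j)^2,\qquad j\in[m].$$
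The remaining $\beta n$ *cone components* all equal $\frac12\operatorname{dist}(x,K)^2$, where $K=\{(s,u):\|u\|\le s\}$. For $|s|<\nu$ this function is $\frac14w(x)^2$, where $w(x)=\nu-s$.

All components are convex, $1$-smooth and minimized at $0$, and $f$ is $\frac1n$-strongly convex. For $|s|\le\nu/2$ and $\nu>0$,
$$\partial_sf=\frac{s-\beta\nu}2,\qquad\nabla_uf=\kappa u,\qquad\kappa=\frac1n+\frac\beta2\Big(1-\frac s\nu\Big)\in\Big[\frac\beta4,\beta\Big].\tag{17}$$

### B.2 The rule

Call a state *standard* if all $\phi_i$ equal $x$, $\nu>0$ and $|s|\le\sqrt\beta\,\nu$. We start from a standard state and proceed in cycles. The gradients are positively homogeneous, so we rescale each cycle to begin at $\nu=1$ and restart its time index at $0$.

The *active part* of a cycle is as follows.

1. Run for $2T$ steps.
2. Repeat $\ell$ times:
   - (a) Run until $|s|\ge\gamma/400$, but for at most $h$ steps.
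   - (b) Hold.
   - (c) Run for $h$ steps.

The active part is interrupted as soon as the iterate leaves
$$\Omega=\{\tfrac12<\nu<2,\ |s|<10^{-3}\}.$$
It contains at most $4T$ running steps. At each of them the iterate and the memory lie in $\Omega$, so $\|g_k\|$ and $\|\xi_k\|$ are $O(1)$.

The cycle ends with $\lceil4\gamma^{-1}\log n\rceil$ exact gradient steps, each preceded by a synchronization, and one final synchronization. By (17), these steps multiply $\nu$ by $1-o(1)$ and leave $|s|\le n^{-2}+3\beta\le\frac12\sqrt\beta\,\nu$. So every cycle ends, after almost surely finitely many iterations, in a standard state. Throughout the cycle, $\nu\ge\frac12-o(1)$.

**Lemma B.1.** For large $n$ and from every standard state, the active part is interrupted with $\nu\ge2$ with probability at least $0.9$.

*Proof.* All statements concern the active part up to its end or interruption. "With high probability" means with probability $1-o(1)$, uniformly over standard states. Write $\xi_k=(\xi_k^s,\xi_k^u)$.

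*Step 1: the coordinate $s$ stays small.* At running steps,
$$s_{k+1}=(1-\gamma/2)s_k+\gamma\beta\nu_k/2-\gamma\xi^s_k.\tag{18}$$
The values of $\xi_k^s$ at successive running steps are bounded martingale differences. Unroll (18). The squared weights of the noise terms sum to at most $2\gamma$. By Azuma's inequality, $|s|$ reaches $10^{-3}$ with probability at most $8Te^{-c/\gamma}=o(1)$, for an absolute $c>0$.

Azuma's inequality also shows that, with high probability, $|\sum\xi_k^s|\le n^{2/3}$ over every completed stage (c). Summing (18) over such a stage gives
$$\Big|\frac1h\sum s_k\Big|\lesssim\frac1{\gamma h}+\beta+n^{-1/3}=o(\gamma).\tag{19}$$

*Step 2: the evolution of $\nu$.* Put
$$\Pi_k=\prod_{j<k}(1-\gamma_j\kappa_j),\qquad Q_k=\sum_{j<k}\gamma_j^2\,\Pi_{j+1}^{-2}\,\mathbb E_j\|\xi_j^u\|^2.$$
Then $0.65\le(1-\gamma\beta)^{4T}\le\Pi_k\le1$, and $u_k/\Pi_k$ is a bounded martingale. Hence
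$$\nu_k^2=\Pi_k^2(1+Q_k+\mathcal M_k)\tag{20}$$
for a martingale $\mathcal M$ starting at $0$, and $\mathbb EQ_k=O(1)$.

The $u$-gradient of $f_{j,\pm}$ is supported on coordinate $j$. Therefore
$$\mathbb E_k\langle u_k,\xi_k^u\rangle^2\lesssim\frac1n\sum_j(u_k^j)^2+\beta\lesssim\beta.$$
Also $\mathbb E_k\|\xi_k^u\|^4\lesssim\mathbb E_k\|\xi_k^u\|^2$. These bounds give
$$\mathbb E\mathcal M_k^2\lesssim\gamma^2\beta T+\gamma^2\,\mathbb EQ_k=O(\gamma).$$
By Doob's inequality, $\sup_k|\mathcal M_k|=o(1)$ with high probability. In view of (20) and Step 1, with high probability the only possible exit from $\Omega$ is through $\nu\ge2$.

*Step 3: $\nu$ first decreases.* Until the first hold, the step size is constant. For the constant step method, $W_0\le2f(x_0)\lesssim\beta$ and $n\beta\lesssim1/\gamma$. Proposition 5.2, with its second safeguard, and (5) give
$$\sum_k\mathbb EU_k\lesssim1/\gamma,\qquad\sum_k\mathbb EW_k\le nW_0+\sum_k\mathbb EU_k\lesssim1/\gamma.$$
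By (4), the part of $Q$ accumulated before the first hold has expectation $O(\gamma)$. Since $\Pi_T\le e^{-1/40}+o(1)$, equation (20) shows that with high probability $\nu_k\le0.98$ from time $T$ to the first hold. At those times,
$$w(x_0)-w(x_k)\ge0.018.\tag{21}$$

*Step 4: every completed stage (a) ends with $|s|\ge\gamma/400$.* Drawing a cone index $i$ gives
$$s_{k+1}=s_k-\frac\gamma2\big(w(\phi_i^k)-w(x_k)\big)-\frac\gamma n\sum_{i'}\partial_sf_{i'}(\phi_{i'}^k).\tag{22}$$

In Case I, with probability at least $1-4T/n\ge0.96$, the snapshot is not overwritten at any running step. We restrict to this event from now on. In stage (a) the snapshot is $x_0$, so the last term of (22) is $o(\gamma)$. By (21), any cone index takes $|s_k|<\gamma/400$ to $s_{k+1}<-\gamma/400$. Such an index is drawn with high probability, because $\beta h\to\infty$.

In Cases II and III, call a cone index *old* if $\phi_i=x_0$, and *recent* if $\phi_i\in\{x_T,\dots,x_{2T-1}\}$. By (21) and (22), an old index and a recent index produce values of $s_{k+1}$ that differ by more than $\gamma/200$. So either every old index or every recent index produces $|s_{k+1}|\ge\gamma/400$.

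All stages (a) occur before iteration $5T$. Consider the following two events for a fixed cone index:

- It is not drawn in $[0,5T)$.
- It is drawn in $[T,2T)$ and not in $[2T,5T)$.

Each has probability $\gtrsim n^{-1/20}$, and events of the same kind are pairwise negatively correlated across indices. There are at least $n^{1/5}$ cone indices. By Chebyshev's inequality, with high probability both classes have at least $n^{1/10}$ members throughout $[2T,5T)$.

While this holds, each step of stage (a) succeeds with conditional probability at least $n^{-9/10}$. The probability that some stage fails is therefore at most $\ell\exp(-n^{1/10})+o(1)$.

*Step 5: the recorded spike produces noise.* Let $y$ be the iterate during a hold, and let $s(y)$ be its first coordinate. Call $j$ *loaded* if $\phi_{j,+}=\phi_{j,-}=y$. With high probability, at least $n/50$ values of $j$ are loaded throughout every stage (c).

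In Case I, all $m$ values are loaded. In Cases II and III, count the $j$ whose two indices are both drawn during the hold and are not drawn in the next $n$ iterations. The mean of this count is at least
$$\big((1-e^{-1})^2e^{-2}-o(1)\big)m>0.026\,n.$$
McDiarmid's inequality makes the failure probability exponentially small in $n$, and a union bound covers the $\ell$ stages.

For a loaded $j$, the draws $(j,+)$ and $(j,-)$ give values of $\xi_k^u$ at distance $|s_k-s(y)|$ from each other. Their squared norms sum to at least $(s_k-s(y))^2/2$. Hence
$$\mathbb E_k\|\xi_k^u\|^2\ge(s_k-s(y))^2/100.$$
By Step 4, (19) and Jensen's inequality, the average of $(s_k-s(y))^2$ over a completed stage (c) is at least $(\gamma/500)^2$.

The events above hold together with probability at least $0.96-o(1)$. On their intersection, an uninterrupted active part would end with
$$Q\ge\frac{\gamma^4T}{100\cdot500^2}\ge200.$$
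By (20), this would force $\nu>2$, a contradiction. So the active part is interrupted, and by Step 2 this happens with $\nu\ge2$. ∎

### B.3 Proof of Theorem 3.4

Every cycle multiplies $\nu$ by at least $0.4$. Conditionally on the past, it multiplies $\nu$ by at least $1.9$ with probability at least $0.9$. We have $0.9\log1.9+0.1\log0.4>0$. The strong law for bounded martingale differences, applied to the success indicators, shows that $\nu\to\infty$ along the cycle starts almost surely.

Within a cycle, $\nu$ stays above $0.4$ times its starting value. Hence $\|x_k\|\to\infty$, and strong convexity gives $f(x_k)\to\infty$.

To obtain positive steps, simulate each cycle from the synchronized state at the current iterate, using the actual draws. Follow the decisions of the simulation, but replace a zero step at iteration $k$ of the cycle by $\epsilon2^{-k}$.

Suppose that, after rescaling, the actual memory starts within $O(\epsilon)$ of the iterate. The sum of the steps in a cycle is bounded in terms of $n$. The estimator (3) is $3$-Lipschitz in $(x,\phi_1,\dots,\phi_n)$ for the maximum of the norms. By the discrete Gronwall inequality, the actual and simulated states stay within $C_n\epsilon$ of each other, where $C_n$ depends only on $n$.

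The final synchronization overwrites all entries while the iterate moves by $O(\epsilon)$, which restores the supposition for the next cycle. For sufficiently small $\epsilon=\epsilon(n)$, the factors $0.4$ and $1.9$ and the condition $|s|\le\sqrt\beta\,\nu$ all remain valid, since each was obtained with a margin. The same argument then gives divergence. ∎

### B.4 Proof of Corollary 4.2

Use Case III, in which every pause is a synchronization. Synchronizing at $x$ and then running one step produces the iterate $x-\gamma\nabla f(x)$, with all memory entries equal to $x$. One step with minibatch size $n$ produces exactly the same state.

Delete the pauses, and use minibatch size $n$ for each running step that followed one. The rule depends only on the iterates and the counts of running steps, so this defines $\mathcal F_k$-measurable sizes $b_k\in\{1,n\}$. The new iterates have the same law as the old ones with the pauses removed, and those diverge by the argument of B.3. ∎

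## C Proof of Proposition 5.2

Let $\pi_k$ be the probability of performing the memory update. Under either safeguard,
$$\gamma_k^2\le\gamma^2\pi_k,\qquad4MC\gamma^2\pi_k\le\gamma_k.$$
Put $d_k=D_f(x_k,x_*)$ and $\Phi_k=\|x_k-x_*\|^2+2M\gamma^2\sigma_k^2$. Since $x_*=\mathrm{prox}_{\gamma_kR}(x_*-\gamma_k\nabla f(x_*))$, nonexpansiveness, convexity and Assumption 5.1 give
$$\begin{aligned}\mathbb E_k\Phi_{k+1}-\Phi_k&\le-2\gamma_kd_k+\gamma_k^2(2Ad_k+B\sigma_k^2)+2M\gamma^2\pi_k(2Cd_k-\rho\sigma_k^2)\\&\le-(\gamma_k-2A\gamma_k^2)d_k-B\gamma_k^2\sigma_k^2\\&\le-\gamma_k^2(2Ad_k+B\sigma_k^2)\ \le\ -\gamma_k^2\,\mathbb E_k\|\xi_k\|^2.\end{aligned}$$
Thus $\mathbb E\sum_k\gamma_k^2\|\xi_k\|^2\le\Phi_0$, and Lemma D.1 completes the proof. ∎

## D Auxiliary Lemmas

We use the standard proximal gradient inequality. If $0\le\theta\le1/L$, $x,y\in\operatorname{dom}R$ and $x^+=\mathrm{prox}_{\theta R}(x-\theta(\nabla f(x)+\xi))$, then
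$$2\theta\big(F(x^+)-F(y)\big)\le\|x-y\|^2-\|x^+-y\|^2-2\theta\langle\xi,x^+-y\rangle.\tag{23}$$
It follows by adding the optimality inequality of the proximal step to $f(x^+)\le f(y)+\langle\nabla f(x),x^+-y\rangle+\frac L2\|x^+-x\|^2$. Write $\mathcal T_\theta x$ for $x^+$ when $\xi=0$.

**Lemma D.1.** Consider (2) with $\mathbb E_k\xi_k=0$ and a rule with cap $1/L$. If $N=\mathbb E\sum_k\gamma_k^2\|\xi_k\|^2<\infty$, the method converges with constant $r^2/2+N$.

*Proof.* We follow the first step of the proof in [1]. Use (23) with $y=x_*$. The point $\mathcal T_{\gamma_k}x_k$ is $\mathcal F_k$-measurable and lies within $\gamma_k\|\xi_k\|$ of $x_{k+1}$. Hence
$$\mathbb E_k\|x_{k+1}-x_*\|^2+2\gamma_k\mathbb E_k\delta_{k+1}\le\|x_k-x_*\|^2+2\gamma_k^2\,\mathbb E_k\|\xi_k\|^2.$$
Summing gives the bound in expectation.

By the Robbins–Siegmund theorem [17], $\|x_k-x_*\|$ converges almost surely. Applying this to a countable dense set of minimizers gives the same for all minimizers simultaneously. If $\sum_k\gamma_k=\infty$, then $\liminf\delta_k=0$. Some cluster point is then a minimizer, and the whole sequence converges to it. ∎

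**Lemma D.2.** Let $L=1$ and $F(x_*)=0$, and define $a_s$ as in Appendix A.

(i) The function $a_s$ is non-increasing in $s$ and $(2s)^{-1/2}$-Lipschitz in $x$, and $a_s^2\le F$.

(ii) For $0\le\theta\le1$, $a_s(\mathcal T_\theta x)\le a_{s+\theta}(x)$.

(iii) If $z$ is obtained from $x$ by such steps of total size at most $s$, then $\|z-x\|\le2\sqrt{2s}\,a_s(x)$.

(iv) $U_k\le4a_1(x_k)^2$.

*Proof.* (i) The value $a_s(x)$ is the minimum over $y$ of the Euclidean norm of $\big(\sqrt{F(y)},\|x-y\|/\sqrt{2s}\big)$.

(ii) Put $x^+=\mathcal T_\theta x$. Test the definition of $a_s(x^+)$ at $(\theta x^++sy)/(s+\theta)$. Convexity and (23) give
$$a_s(x^+)^2\le\frac{\theta F(x^+)+\frac12\|x^+-y\|^2+sF(y)}{s+\theta}\le F(y)+\frac{\|x-y\|^2}{2(s+\theta)}.$$
Now minimize over $y$.

(iii) Let $y$ attain $a_s(x)$. Summing (23) and using $F\ge0$ gives $\|z-y\|^2\le\|x-y\|^2+2sF(y)=2s\,a_s(x)^2$. The same bound holds for $\|x-y\|^2$.

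(iv) For any $y$, smoothness and the bound in (5) at $y$ give $\sqrt{U_k}\le\sqrt{2F(y)}+\|x_k-y\|$. Square and minimize over $y$. ∎

The last lemma combines the repeated crossing argument of Hoffmann-Jørgensen [14] with Burkholder's distribution function method [15]. The number of processes affects only the variance term. Any loss in the jump term would spoil the threshold in Theorem 3.3.

**Lemma D.3.** Let $q\ge1$. Consider at most $q^9$ bounded, nonnegative, adapted processes. Each process $e$ runs between bounded stopping times $\alpha\le\omega$, starts at $e_\alpha=0$, and satisfies, for $\alpha\le k<\omega$,
$$e_{k+1}\le\|u_k+\zeta_k\|,\quad\|u_k\|\le e_k,\quad\mathbb E_k\zeta_k=0,\quad\mathbb E_k\|\zeta_k\|^2\le v_k,\quad\|\zeta_k\|\le b_k,$$
where $u_k,v_k,b_k$ are $\mathcal F_k$-measurable. Let $e^*$ be the maximum of all the processes, and let $\Lambda^2$ be the maximum over the processes of $q\sum_kv_k+\max_kb_k^2$. Then
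$$\mathbb E(e^*)^p\lesssim\mathbb E\Lambda^p\qquad\text{for }p\in\{1,2\}.$$

*Proof.* Fix $y>0$. Stop each process just before any step that has $b_k>y$ or would make the accumulated $v_k$ exceed $y^2/(4q)$. On the event $\{\Lambda\le y/2\}$, no process is stopped early.

For one stopped process, let $\theta_l$ be the first time it exceeds $(2l-1)y$. Upward jumps are at most $y$, so $e_{\theta_l}\le2ly$.

The function $u\mapsto(\|u\|-2ly)_+^2$ is a squared distance to a ball, so its gradient is $2$-Lipschitz. Consequently,
$$\mathbb E_k(e_{k+1}-2ly)_+^2\le(e_k-2ly)_+^2+v_k.$$
The quantity $(e_k-2ly)_+^2$ vanishes at $\theta_l$ and exceeds $y^2$ at $\theta_{l+1}$. Optional stopping gives
$$\mathbb P(\theta_{l+1}<\infty)\le\frac{\mathbb P(\theta_l<\infty)}{4q}.$$
Iterate nine times, use $\mathbb P(\theta_1<\infty)\le\mathbb P(e^*>y)$, and take a union bound over the processes:
$$\mathbb P(e^*>19y)\le\mathbb P(2\Lambda>y)+4^{-9}\,\mathbb P(e^*>y).$$
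Integrating against $py^{p-1}\,dy$ yields $(19^{-p}-4^{-9})\,\mathbb E(e^*)^p\le2^p\,\mathbb E\Lambda^p$. ∎
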